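\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[margin=1.05in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\ffeat}{f_{\mathrm{feat}}}
\newcommand{\ffilt}{f_{\mathrm{filt}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

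\begin{document}

\title[Feature-based versus filter-based SDL]{A Computational Separation between Feature-Based and Filter-Based Supervised Dictionary Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Supervised dictionary learning (SDL) fits a low-rank factorization and a classifier to the same data. It has two forms, according to whether the classifier reads the codes (feature-based) or the filtered signals (filter-based). Both training problems are nonconvex, and existing convergence theory favors the filter-based form. We compare them, with logistic loss and auxiliary covariates, when the dimension may be proportional to the sample size and the noise is Gaussian with an arbitrary bounded covariance. The comparison comes out the other way. First, the global minimum of feature-based SDL can be approached to any fixed accuracy in polynomial time, for every covariance, every fixed rank and all positive tuning parameters. For Gaussian mixtures with a common covariance, and for Gaussian features with logistic labels, the algorithm needs no knowledge of the model parameters. Second, this minimum is asymptotically that of the population problem tilted by one Gaussian linear form. Third, on a mixture of two Gaussians, filter-based SDL with a single atom has an overlap gap, and every stable algorithm misses its global minimum by a constant. A stable algorithm solves the feature-based problem on the same data.
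\end{abstract}

\maketitle

\section{Introduction}

A low-dimensional representation that reconstructs a data set well need not predict its labels well. \emph{Supervised dictionary learning} (SDL) \cite{Mairal} addresses this by minimizing the sum of a reconstruction error $\|X-WH\|_F^2$ and a classification loss. Lee, Lyu and Yao \cite{LLY22} added auxiliary covariates to the model and sorted its variants into two classes. In \emph{feature-based} SDL the classifier reads the code $h_i$ of the $i$th sample. In \emph{filter-based} SDL, which contains the supervised PCA of \cite{Ritchie}, it reads $W^Tx_i$.

Two questions run through \cite{LLY22} and its sequel \cite{LLY23}: can these nonconvex problems be solved globally, and which of the two is easier? Those papers lift SDL to the minimization of a convex function under a rank constraint. They prove convergence to a global minimizer when that function has condition number below $3$ and a stationary point of rank at most $r$. The feature-based model needs a ridge penalty to meet the first condition and the filter-based model may not, so the latter is described as computationally more robust. In the unconstrained problem, however, the second condition forces $X$ itself to have rank at most $r$. Both questions therefore remain open for noisy data.

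We answer them for Gaussian noise with a general covariance. This generality matters. The experiments in \cite{LLY22} show that SDL is most useful when the directions that reconstruct differ from the directions that discriminate, and correlated noise allows a discriminative direction to have less variance than all the others. Our hard instance is of this kind.

\subsection{Contribution}

\begin{description}
\item[1.] (\emph{Feature-based SDL is tractable.}) For every bounded noise covariance and every low-dimensional signal law, a bounded number of message passing iterations reaches the global minimum up to any fixed error (Theorem \ref{thm:amp}). We assume no bound on a condition number, no spectral gap and no lower bound on the signal strength. The rank $r$ may be misspecified.

\item[2.] (\emph{No knowledge of the parameters is needed.}) For the two standard Gaussian classification models, the same accuracy is reached in polynomial time from the data alone (Theorem \ref{thm:blind}). The covariance cannot be estimated consistently in this regime, and we do not try to estimate it.

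\item[3.] (\emph{An exact description of the optimum.}) The training problem is asymptotically equivalent to the population problem plus one Gaussian linear term (Theorem \ref{thm:value}).

\item[4.] (\emph{Filter-based SDL is hard for stable algorithms.}) On an explicit mixture of two Gaussians, no algorithm whose output is $o(\sqrt n)$-Lipschitz in the data comes close to the global minimum (Theorem \ref{thm:hard}). The algorithm in the first item is $O(1)$-Lipschitz, so the two models are separated on the same data and within the same class of algorithms.
\end{description}

\subsection{Related works}

Montanari and Richard \cite{MR} solved nonnegative PCA by matching a Gaussian comparison bound with approximate message passing (AMP). Vilucchio et al.\ \cite{Vil} developed this method for nonconvex generalized linear models with isotropic design. They assume a stability (`replicon') condition, which goes back to Bolthausen's convergence criterion \cite{Bol}. Nonconvex empirical risk minimization can also exhibit replica symmetry breaking; see \cite{MZ}. We follow the same method. The new point is that for feature-based SDL the stability condition need not be assumed. It follows from optimality of the regression coefficients, for every rank and covariance (Lemma \ref{lem:stationary}).

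For $r>1$ we need a comparison inequality for matrix variables. An asymptotic matrix Gordon inequality appears in \cite{MG}, and we claim no novelty for our Lemma \ref{lem:compare}. We include a proof, which combines Panchenko's idea that perturbation symmetrizes overlaps \cite{Pan18} with the argument for Talagrand's positivity principle \cite[Ch.~3]{Pan13}.

Our lower bound finds the negative spherical perceptron inside filter-based SDL and uses the existence theorem of Montanari, Zhong and Zhou \cite{MZZ}. It follows the overlap gap method \cite{Gam}, with a Markov chain argument in the manner of Huang and Sellke \cite{HS}.

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$, $\|\cdot\|_*$ for the Frobenius and nuclear norms. Also $\langle A,B\rangle=\tr(A^TB)$, and $\Phi$ is the standard normal distribution function. A standard Gaussian matrix has i.i.d.\ $N(0,1)$ entries. `With high probability' means with probability tending to one as $n\to\infty$.

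\section{Problem formulation and background}

\subsection{SDL with auxiliary covariates}

The data are signals $X=[x_1,\dots,x_n]\in\R^{p\times n}$, covariates $x_i'\in\R^q$ and labels $y_i\in\{0,\dots,\kappa\}$. The unknowns are a dictionary $W\in\R^{p\times r}$, codes $H=[h_1,\dots,h_n]\in\R^{r\times n}$ and coefficients $\theta=(\beta,\Gamma)\in\R^{r\times\kappa}\times\R^{q\times\kappa}$. Let $\ell(y,a)=\log(1+\sum_{c=1}^\kappa e^{a_c})-a_y$, with $a_0=0$. For $\xi,\nu>0$, the objectives of \cite{LLY22}, with every term normalized per sample, are
\begin{align*}
\ffeat&=\frac1n\sum_{i=1}^n\ell(y_i,\beta^Th_i+\Gamma^Tx_i')+\frac\xi n\|X-WH\|_F^2+\nu\Big(\frac1n\|\beta^TH\|_F^2+\|\Gamma\|_F^2\Big),\\
\ffilt&=\frac1n\sum_{i=1}^n\ell(y_i,\beta^TW^Tx_i+\Gamma^Tx_i')+\frac\xi n\|X-WH\|_F^2+\nu\big(\|W\beta\|_F^2+\|\Gamma\|_F^2\big).
\end{align*}
The parameters $r,\kappa,q,\xi,\nu$ stay fixed as $n\to\infty$. An \emph{$\eps$-minimizer} has value within an additive $\eps$ of the infimum. The infimum is typically of order $p$, so this is much stronger than a relative error of $\eps$. It is the scale of the classification loss.

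Since $\ffeat$ depends only on $WH$, $\beta^TH$ and $\Gamma$, we may normalize $HH^T=nI_r$, and we always do so in the feature-based model. Write $\phi_\theta(h;y,x')=\ell(y,\beta^Th+\Gamma^Tx')$. Then $\ffeat-\frac\xi n\|X\|_F^2$ equals
\begin{equation}\label{eq:Fn}
F_n(W,H,\theta)=\frac1n\sum_{i=1}^n\big[\phi_\theta(h_i;y_i,x_i')-2\xi\,h_i^TW^Tx_i\big]+\xi\|W\|_F^2+\nu\|\theta\|_F^2 .
\end{equation}
The best dictionary is $W=XH^T/n$, which gives
\begin{equation}\label{eq:gram}
\min_WF_n=\frac1n\sum_{i=1}^n\phi_\theta(h_i;y_i,x_i')+\nu\|\theta\|_F^2-\frac\xi n\tr(H\cG H^T),\qquad \cG=\frac1nX^TX.
\end{equation}

\subsection{Generative models}

\begin{assumption}[Low-dimensional signal in Gaussian noise]\label{A1}
We have $x_i=Ms_i+\Sigma^{1/2}z_i$. The triples $(s_i,x_i',y_i)$, with $s_i\in\R^k$, are i.i.d.\ from a fixed law with finite moments. The $z_i\sim N(0,I_p)$ are i.i.d.\ and independent of them. The dimension $p$ and the matrices $M$ and $\Sigma\succeq0$ may depend on $n$ in any way, provided that $p/n$, $\|M\|$, $\|\Sigma\|$, $k$ and $\E\|s_1\|^2$ are at most a constant $C$.
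\end{assumption}

The next assumption is used only when the algorithm is not told $M$ and $\Sigma$.

\begin{assumption}[Gaussian classification models]\label{A2}
One of the following holds.
\begin{enumerate}
\item[(a)] $s_i$ consists of the one-hot encoding of $y_i$ and of $x_i'$.
\item[(b)] $s_i=(1,x_i',u_i)$, where the standard Gaussian vector $u_i$ is unobserved and independent of $x_i'$. Given $s_i$, the label is multinomial logistic with activation $\Theta^Ts_i$, where $\|\Theta\|\le C$.
\end{enumerate}
\end{assumption}

Case (a) is a Gaussian mixture with a common covariance. Case (b) covers Gaussian features with labels that are logistic in the features or in latent Gaussian codes.

\subsection{Stable algorithms}

\begin{definition}\label{def:stable}
An algorithm is \emph{$L$-stable and $\eps$-accurate with probability $\pi$} if there is a measurable set $\cS\subseteq\R^{p\times n}$ with $\P(X\in\cS)=\pi$ such that, on $\cS$, the output is an $\eps$-minimizer and its reconstruction $B=WH$ satisfies
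\[
\|B(X)-B(\tilde X)\|_F\le L\|X-\tilde X\|\qquad(X,\tilde X\in\cS).
\]
The labels, the covariates and the random seed are held fixed in this inequality, and $\cS$ may depend on them.
\end{definition}

The definition does not limit the running time. A fixed number of gradient steps, proximal steps and projections onto convex sets is $O(1)$-stable, provided the step sizes and normalized iterates stay bounded. The Lipschitz constant grows at most geometrically, so $c\log n$ such steps are $o(\sqrt n)$-stable for small $c$.

\section{Algorithms}

\subsection{Message passing for feature-based SDL}\label{sec:blocks}

Suppose first that $M$ and $\Sigma$ are known. By rescaling $X$ and $W$ we take $\xi=1$. Fix $\eta>0$, and let $\Sigma'$ be $\Sigma$ with each eigenvalue rounded up to a positive multiple of $\eta^2$. Let $E_0$ be the span of the projections of $\operatorname{range}(M)$ onto the eigenspaces of $\Sigma'$. Its orthogonal complement splits into eigenspaces. Add to $E_0$ those of dimension less than $r$, and call the others $E_1,\dots,E_b$, with eigenvalues $\sigma_j>0$ and dimensions $p_j\ge r$. Both $b$ and $\dim E_0$ are bounded in terms of $\eta$, $C$ and $r$.

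Choose orthonormal bases of these spaces, and let $X_j$ and $W_j$ denote the corresponding row blocks. Algorithm \ref{alg:amp} alternates between codes and dictionary. The two subtracted terms are the Onsager corrections of AMP.

\begin{algorithm}[ht]
\caption{AMP for feature-based SDL}\label{alg:amp}
\begin{algorithmic}[1]
\State \textbf{Parameters:} $\theta$; $m\in\R^{\dim E_0\times r}$; $r\times r$ matrices $A\succ0$, $J$, $\Lambda_j$; numbers $\gamma_j\ge0$, $\delta>0$, $N\in\mathbb N$
\State Set $\cJ=\{j\ge1:\gamma_j>0\}$, $R_j=(I-\sigma_jJ)^{-1}$ for $j\in\cJ$, and $\chi=\sum_{j\in\cJ}\gamma_j\sigma_jR_j$
\State Add independent $N(0,\Sigma'-\Sigma)$ noise to each column of $X$
\State Draw a standard Gaussian matrix $\Xi\in\R^{r\times n}$
\State Set $W^0_0=m$; for $j\ge1$ let $W_j^0$ be $\Lambda_j$ padded with zero rows; set $H^{-1}=0$
\For{$t=0,\dots,N$}
\State $[\omega_1^t,\dots,\omega_n^t]\leftarrow (W^t)^TX+\delta\,\Xi-\chi H^{t-1}$
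\State $h_i^t\leftarrow\argmin_h\{\phi_\theta(h;y_i,x_i')+h^TAh-2h^T\omega_i^t\}$ for each $i$
\State $W_j^{t+1}\leftarrow\big(\tfrac1nX_j(H^t)^T-\sigma_jW_j^tJ\big)R_j$ for $j\in\cJ$; the other blocks do not change
\EndFor
\State \textbf{Output:} $\theta$, $H=(H^N(H^N)^T/n)^{-1/2}H^N$, and $W=XH^T/n$ with the original $X$
\end{algorithmic}
\end{algorithm}

\subsection{Unknown model parameters}

By \eqref{eq:gram}, feature-based SDL sees the signals only through their Gram matrix. When $M$ and $\Sigma$ are unknown, we draw a synthetic data set from a guessed model and rotate it in $\R^n$ until its Gram matrix nearly equals $\cG$. We then run Algorithm \ref{alg:amp} on the synthetic data. Only spectral information has to be guessed, so there are polynomially many guesses, and we keep the best output. In case (b) of \ref{A2}, the hidden vectors $u_i$ are first replaced by a sample from a log-concave posterior. Appendix \ref{app:blind} gives the details.

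\section{Statement of Results}

\subsection{Global optimization of feature-based SDL}

\begin{theorem}[Known model]\label{thm:amp}
Assume \ref{A1} and fix $\eps>0$. There are $N,L,n_0$, not depending on $(p,M,\Sigma)$, with the following property. For $n\ge n_0$, Algorithm \ref{alg:amp} with suitable deterministic parameters and at most $N$ iterations is $L$-stable and $\eps$-accurate for $\ffeat$ with probability at least $1-\eps$.
\end{theorem}

\begin{theorem}[Unknown model]\label{thm:blind}
Assume \ref{A1} and \ref{A2}, and fix $\eps>0$. There is a randomized algorithm that reads only the data and $(r,\xi,\nu,\eps,C)$, and returns an $\eps$-minimizer of $\ffeat$ with probability at least $1-\eps$ for all large $n$. It uses $n^{O(1)}$ arithmetic operations, eigendecompositions and Gaussian samples. The exponent depends on $\eps$ and on the fixed parameters.
\end{theorem}

\subsection{The value and the statistics of the optimum}

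The population version of \eqref{eq:Fn} is
\[
F(W,\theta)=\inf_{h:\ \E hh^T\preceq I}\E\big[\phi_\theta(h;y,x')-2\xi\,h^TW^Tx\big]+\xi\|W\|_F^2+\nu\|\theta\|_F^2,
\]
where $h$ ranges over functions of a fresh sample $(x,x',y)$. For a standard Gaussian $G\in\R^{p\times r}$, put
\[
\tilde F_n(W,\theta)=F(W,\theta)-\frac{2\xi}{\sqrt n}\langle\Sigma^{1/2}G,W\rangle .
\]

\begin{theorem}[Equivalence with the tilted population problem]\label{thm:value}
Assume \ref{A1}.
\begin{description}
\item[(i)] $\min F_n-\min\tilde F_n\to0$ in probability.
\item[(ii)] Fix $\eps>0$. With high probability, for every minimizer $(W,H,\theta)$ of $F_n$ there is an $\eps$-minimizer $(\tilde W,\theta)$ of $\tilde F_n$ with
\[
M^T\tilde W=M^TW,\qquad \tilde W^T\tilde W=W^TW,\qquad\|\tilde W^T\Sigma\tilde W-W^T\Sigma W\|\le\eps .
\]
\end{description}
\end{theorem}

The matrices in (ii) determine the law of $(W^Tx,x',y)$ on a test sample. As a check, drop the classification loss and take $r=\xi=1$, $M=0$, $\Sigma=I$ and $p/n\to\gamma$. Then $\min\tilde F_n\to-(1+\sqrt\gamma)^2$, and (i) recovers the top eigenvalue of a Wishart matrix.

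\subsection{Hardness of filter-based SDL}

\begin{theorem}[Stable algorithms fail]\label{thm:hard}
There are $\gamma,\lambda,\xi,\nu_0,\eps_0>0$ for which the following holds. Let $r=\kappa=1$, $q=0$, $p=\lfloor\gamma n\rfloor$ and $0<\nu\le\nu_0$. Let the labels be uniform, and let
\[
x_i\mid y_i\sim N\big((2y_i-1)\lambda\Sigma^{1/2}e_1,\ \Sigma\big),\qquad\Sigma=\diag\big((1+2\lambda^2)^{-1},1,\dots,1\big).
\]
Suppose an algorithm, which may know the model, is $L_n$-stable and $\eps_0$-accurate for $\ffilt$ with probability $\pi_n$. If $L_n=o(\sqrt n)$, then $\pi_n\to0$.
\end{theorem}

This model satisfies \ref{A1} and \ref{A2}(a), so Theorems \ref{thm:amp} and \ref{thm:blind} apply to it.

\begin{remark}
The discriminative direction $e_1$ has the least variance. A filter-based atom must both classify and reconstruct, so it tilts away from $e_1$ into the noise until the margin is used up. The direction in which it can tilt furthest solves a negative perceptron problem.
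\end{remark}

\section{Concluding Remarks}

Under Gaussian noise of general covariance, feature-based SDL can always be solved to any fixed accuracy by a stable algorithm, and filter-based SDL sometimes cannot. These results have limits. The exponent in Theorem \ref{thm:blind} grows as $\eps\to0$, and that algorithm is not meant to be practical. Theorem \ref{thm:hard} does not exclude all polynomial-time algorithms, and its constants are extreme. We have also not treated nonnegativity constraints, which rule out the normalization $HH^T=nI$ on which Lemma \ref{lem:stationary} depends.

\appendix

\section{Proof of Theorems \ref{thm:amp} and \ref{thm:value}}\label{app:main}

\subsection{Reduction to finitely many blocks}

Take $\xi=1$, fix a small $\eta>0$, and use the notation of Section \ref{sec:blocks}. Adding $N(0,\Sigma'-\Sigma)$ noise turns $X$ into a sample from the model $(M,\Sigma')$. With high probability it moves $X$ by $O(\eta\sqrt n)$ in operator norm. On bounded sets of $(W,\theta)$, passing from $\Sigma$ to $\Sigma'$ therefore changes $F_n$ by $O(\eta)$. The same holds for $\tilde F_n$, since $\|\Sigma'^{1/2}-\Sigma^{1/2}\|\le\eta$. Only a bounded set matters: both functions equal $\log(\kappa+1)$ at $(W,\theta)=0$, and with high probability both are at least $\|W\|_F^2-O(\|W\|_F)+\nu\|\theta\|_F^2$. None of these constants depends on $\eta$.

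Every sequence of models has a subsequence along which $b$, $\sigma_j$ and $\dim E_0$ are constant, $p_j/n\to\gamma_j\ge0$, and the restrictions of $M$ and $\Sigma'$ to $E_0$ converge. Replacing these restrictions by their limits moves $X$ by $o(\sqrt n)$. This has no effect in the limit on the objectives or on a fixed number of iterations. Rename the $E_0$-component of $x$ as $s$. We arrive at the \emph{block model}: $(s,x',y)$ has a fixed law, and $X_j=\sqrt{\sigma_j}Z_j$ for $1\le j\le b$, where the $Z_j$ are standard Gaussian and independent of each other and of the $(s_i,x_i',y_i)$.

For $T\succeq0$, let $\omega=m^Ts+g$ with an independent $g\sim N(0,T)$. We suppress the arguments $y,x'$ of $\phi_\theta$ and define
\begin{equation}\label{eq:Psi}
\Psi(m,T,\theta)=\inf_{\E hh^T\preceq I}\E[\phi_\theta(h)-2h^T\omega]=\sup_{A\succ0}\big\{\E\psi_A(\omega)-\tr A\big\},
\end{equation}
where $\psi_A(\omega)=\min_h\{\phi_\theta(h)+h^TAh-2h^T\omega\}$. The second equality is Lagrange duality for a convex problem with the strictly feasible point $h=0$. By the first expression, $\Psi$ is continuous, and it is $2\sqrt r$-Lipschitz in $\omega\in L^2$. For $\delta\ge0$ and $\Lambda=(\Lambda_1,\dots,\Lambda_b)\in(\R^{r\times r})^b$, put $T=\delta^2I+\sum_j\sigma_j\Lambda_j^T\Lambda_j$ and
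\[
\cR_\delta(m,\Lambda,\theta)=\Psi(m,T,\theta)+\nu\|\theta\|_F^2+\|m\|_F^2+\sum_{j=1}^b\big(\|\Lambda_j\|_F^2-2\sqrt{\gamma_j\sigma_j}\tr\Lambda_j\big).
\]
This function is continuous and coercive. Its minimum $\cR^*_\delta$ satisfies $|\cR_\delta^*-\cR_0^*|\le2r\delta$. The minimum is unchanged if we require $\Lambda_j\succeq0$, because $\tr\Lambda_j\le\tr(\Lambda_j^T\Lambda_j)^{1/2}$.

To a dictionary $W$ we attach $m=W_0$ and $\Lambda_j=(W_j^TW_j)^{1/2}$. The function $F$ depends on $W$ only through $(m,\Lambda)$. Given $\Lambda_j$, the maximum of $\langle G_j,W_j\rangle/\sqrt n$ is $\|G_j\Lambda_j\|_*/\sqrt n$. This tends to $\sqrt{\gamma_j}\tr\Lambda_j$, since $G_j^TG_j/n\to\gamma_jI$. Hence
\begin{equation}\label{eq:tilt}
\min\{\tilde F_n(W,\theta):W\text{ has parameters }(m,\Lambda)\}\to\cR_0(m,\Lambda,\theta)
\end{equation}
in probability, uniformly on bounded sets.

\subsection{The lower bound}

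\begin{lemma}\label{lem:lower}
In the block model, fix $\eps>0$ and a bounded set of $(W,\theta)$. With high probability, $F_n(W,H,\theta)\ge\cR_0(m,\Lambda,\theta)-\eps$ on this set, for all $H$ with $HH^T=nI$.
\end{lemma}

\begin{proof}
Fix $(m,\Lambda,\theta)$ and condition on all $(s_i,x_i',y_i)$. Stack the $Z_j$ into $Z$ and the $\sqrt{\sigma_j}W_j$ into $V$, so that $V^TV=T$. The only term of $F_n$ that involves $Z$ is $-\frac2n\langle V,ZH^T\rangle$. By Lemma \ref{lem:compare}, the expected minimum of $F_n$ at these parameters is at least
\[
\nu\|\theta\|_F^2+\|m\|_F^2+\sum_j\big(\|\Lambda_j\|_F^2-2\sqrt{\gamma_j\sigma_j}\tr\Lambda_j\big)+\E\min_H\frac1n\sum_i\big[\phi_\theta(h_i)-2h_i^T\omega_i\big]-o(1).
\]
Here $\omega_i=m^Ts_i+g_i$ with i.i.d.\ $g_i\sim N(0,T)$. For each $A\succ0$, the inner minimum is at least $\frac1n\sum_i\psi_A(\omega_i)-\tr A$. By the law of large numbers and \eqref{eq:Psi}, the bound is almost surely at least $\cR_0(m,\Lambda,\theta)-o(1)$.

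The minimum is an $O(n^{-1/2})$-Lipschitz function of $Z$, so it concentrates. Writing $W_j=U_j\Lambda_j$ with $U_j^TU_j=I$ shows that, with high probability, it is also $O(1)$-Lipschitz in $(m,\Lambda,\theta)$. A union bound over a finite net gives uniformity.
\end{proof}

\subsection{Optimality implies stability}

Fix $\delta>0$ and a minimizer $(m,\Lambda,\theta)$ of $\cR_\delta$. Inequality \eqref{eq:key} below is the main step of the proof.

\begin{lemma}\label{lem:stationary}
The supremum in \eqref{eq:Psi} is attained at a unique $A\succ0$. Let $h=h(\omega)$ be the minimizer defining $\psi_A(\omega)$, and let $J=\E[\partial h/\partial\omega]$. Then $J\succ0$ and
\begin{equation}\label{eq:stationary}
\E hh^T=I,\qquad m=\E sh^T,\qquad\Lambda_j(I-\sigma_jJ)=\sqrt{\gamma_j\sigma_j}\,I\quad(1\le j\le b).
\end{equation}
In particular $R_j=(I-\sigma_jJ)^{-1}$ exists for $j\in\cJ$. The matrix $T_+=\sum_{j\in\cJ}\gamma_j\sigma_j^2R_j^2$ commutes with $J$, and
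\begin{equation}\label{eq:key}
T_+J\preceq A-\delta^2J .
\end{equation}
Moreover,
\begin{equation}\label{eq:valueid}
\E\phi_\theta(h)+\nu\|\theta\|_F^2-\|m\|_F^2-\sum_j\|\Lambda_j\|_F^2\le\cR_0^*+4r\delta .
\end{equation}
\end{lemma}

\begin{proof}
Consider any $(m,T,\theta)$ with $T\succ0$, and let $2c$ be a Lipschitz constant of $\phi_\theta$. Restricting $h$ to multiples of a unit vector $e$ gives
\[
\psi_A(\omega)\le\phi_\theta(0)-\frac{(|e^T\omega|-c)_+^2}{e^TAe}.
\]
Since $T\succ0$, the expectation of the numerator is bounded below uniformly in $e$. Thus $\E\psi_A-\tr A\to-\infty$ as $A$ approaches the boundary of the cone or infinity, locally uniformly in $(m,T,\theta)$. So a maximizer exists.

At a maximizer $\E hh^T=I$, and $h$ solves the primal problem in \eqref{eq:Psi}. It therefore also minimizes the Lagrangian of any other maximizer $A'$. The first-order condition
\begin{equation}\label{eq:prox}
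\omega=Ah+\tfrac12\nabla\phi_\theta(h),\qquad\nabla\phi_\theta=\beta\nabla\ell,
\end{equation}
then gives $(A-A')h=0$, so $A'=A$. By \eqref{eq:prox}, $\partial h/\partial\omega=(A+\frac12\nabla^2\phi_\theta)^{-1}\succ0$.

By uniqueness and Danskin's theorem, $\Psi$ is differentiable. Since $\nabla\psi_A=-2h$, its gradients are
\[
\nabla_m\Psi=-2\E sh^T,\qquad\nabla_T\Psi=\tfrac12\E\nabla^2\psi_A=-J,\qquad\nabla_\beta\Psi=\E[h\nabla\ell^T].
\]
Stationarity of $\cR_\delta$ now gives \eqref{eq:stationary} and $\E[h\nabla\ell^T]=-2\nu\beta$.

We compute $\E\omega h^T$ in two ways. By \eqref{eq:prox} and stationarity in $\beta$, it equals $A-\nu\beta\beta^T$. By Gaussian integration by parts, it equals $m^Tm+TJ$. For $j\in\cJ$ we have $\Lambda_j=\sqrt{\gamma_j\sigma_j}R_j$, and for the other $j\ge1$ we have $\sigma_j\Lambda_jJ=\Lambda_j$. Therefore
\[
A=T_+J+\delta^2J+\nu\beta\beta^T+m^Tm+\sum_{j\notin\cJ}\Lambda_j^T\Lambda_j .
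\]
The last three terms are positive semidefinite, which proves \eqref{eq:key}.

Finally, $\Psi=\E\phi_\theta(h)-2\|m\|_F^2-2\tr(TJ)$, and \eqref{eq:stationary} gives
\[
\sqrt{\gamma_j\sigma_j}\tr\Lambda_j=\|\Lambda_j\|_F^2-\sigma_j\tr(\Lambda_j^T\Lambda_jJ).
\]
So the left side of \eqref{eq:valueid} equals $\cR_\delta^*+2\delta^2\tr J$. Write the $N(0,\delta^2I)$ part of $\omega$ as $\delta\zeta$. Then $\delta\tr J=\E\zeta^Th\le r$, and \eqref{eq:valueid} follows.
\end{proof}

\subsection{The upper bound}

We use the following case of state evolution for matrix-valued AMP \cite{JM,GB}. Let $Z$ be standard Gaussian, with row blocks $Z_j$ of heights $(\gamma_j+o(1))n$, $\gamma_j>0$. Let $\upsilon_i$ be i.i.d.\ vectors with finite moments, independent of $Z$. Let $\mathsf h$ be Lipschitz, and $C^1$ in its first argument. Let the $K_j$ be symmetric $r\times r$ matrices, and let $V^0$ be deterministic with $(V^0)^TV^0$ fixed. Starting from $H^{-1}=0$, iterate
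\begin{gather*}
[g_1^t,\dots,g_n^t]=(V^t)^TZ-\Big(\sum_j\gamma_jK_j\Big)H^{t-1},\qquad h_i^t=\mathsf h(g_i^t,\upsilon_i),\\
V_j^{t+1}=\big(\tfrac1nZ_j(H^t)^T-V_j^tJ_t^T\big)K_j .
\end{gather*}
Then the empirical law of $(g_i^0,\dots,g_i^t,\upsilon_i)$ converges in probability, in the $2$-Wasserstein distance, to the law of $(g^0,\dots,g^t,\upsilon)$. The $g^t$ are centered, jointly Gaussian and independent of $\upsilon$. With $h^t=\mathsf h(g^t,\upsilon)$ and $J_t=\E[\partial h^t/\partial g^t]$, their covariances are given by
\[
\E g^t(g^{t'})^T=\lim(V^t)^TV^{t'},\qquad\lim(V_j^{t+1})^TV_j^{t'+1}=\gamma_jK_j\,\E[h^t(h^{t'})^T]\,K_j .
\]

\begin{lemma}\label{lem:upper}
Run Algorithm \ref{alg:amp} in the block model with the parameters of Lemma \ref{lem:stationary}. If $N$ is large enough, then with high probability its output satisfies $F_n\le\cR_0^*+5r\delta$.
\end{lemma}

\begin{proof}
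The algorithm has the above form, with $V_j=\sqrt{\sigma_j}W_j$ and $K_j=\sigma_jR_j$ for $j\in\cJ$. The side information consists of $(s,x',y)$, the column of $\Xi$, and the first $r$ coordinates of each block $j\ge1$ outside $\cJ$. If $\cJ$ is empty, the iterates are constant and the law of large numbers replaces state evolution.

We have $g^0\sim N(0,T_+)$. Whenever $g^t\sim N(0,T_+)$, the vector $\omega^t$ has the law of $\omega$, jointly with $(s,x',y)$. Then $J_t=J$ and $\E h^t(h^t)^T=I$, so $g^{t+1}\sim N(0,T_+)$. Hence this holds for all $t$.

Let $D_t$ and $D_t^g$ be the second moment matrices of $h^{t+1}-h^t$ and of $g^{t+1}-g^t=\omega^{t+1}-\omega^t$. By \eqref{eq:prox}, convexity of $\phi_\theta$ and Gaussian integration by parts,
\[
\tr(AD_t)\le\E(h^{t+1}-h^t)^T(g^{t+1}-g^t)=\tr(JD_t^g).
\]
State evolution gives $D^g_{t+1}=\sum_{j\in\cJ}\gamma_j\sigma_j^2R_jD_tR_j$. Since $R_j$ commutes with $J$, \eqref{eq:key} yields
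\[
\tr(AD_{t+1})\le\tr(JD_{t+1}^g)=\tr(T_+JD_t)\le\Big(1-\frac{\delta^2\lambda_{\min}(J)}{\|A\|}\Big)\tr(AD_t).
\]
So $D_t\to0$. Consequently $\|W^{t+1}-W^t\|_F\to0$ when first $n\to\infty$ and then $t\to\infty$.

We evaluate $\frac1nX(H^t)^T$ block by block in this limit. For $j\in\cJ$, the update rule reads
\[
\tfrac1nX_j(H^t)^T=W_j^{t+1}+\sigma_j(W_j^t-W_j^{t+1})J,
\]
so the squared norm tends to $\gamma_j\sigma_j\tr R_j^2=\|\Lambda_j\|_F^2$. The block $j=0$ tends to $\E sh^T=m$. In each remaining block, the first $r$ rows tend to $\sigma_j\Lambda_jJ=\Lambda_j$, by Gaussian integration by parts. Also $H^t(H^t)^T/n\to I$. By \eqref{eq:gram}, the limiting objective is at most the left side of \eqref{eq:valueid}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:value}}]
In the block model, Lemmas \ref{lem:lower} and \ref{lem:upper} give $\min F_n\to\cR_0^*$, and \eqref{eq:tilt} gives $\min\tilde F_n\to\cR_0^*$. For every $\eta$, every subsequence has a further subsequence that is within $O(\eta)$ of a block model. This proves (i).

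By Lemma \ref{lem:lower}, a minimizer of the original $F_n$ has $\cR_0(m,\Lambda,\theta)\le\cR_0^*+O(\eta)$. Let $\tilde W$ attain the minimum in \eqref{eq:tilt} at these parameters. Then $(\tilde W,\theta)$ is an $O(\eta)$-minimizer of $\tilde F_n$. It differs from $W$ by an orthogonal map within each $E_j$, $j\ge1$. Such maps preserve $M^TW$, $W^TW$ and $W^T\Sigma'W$. This proves (ii).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:amp}}]
Fix $\eta$ so that the $O(\eta)$ errors above total less than $\eps/2$. For a fixed list of parameters, consider the event on which $X$, the added noise, $\Xi$ and the covariate matrix have norms $O(\sqrt n)$, and $H^N(H^N)^T\succeq nI/2$. On this event, induction on $t$ shows that $W^t$ and $H^t/\sqrt n$ are bounded, Lipschitz in $X/\sqrt n$, and locally Lipschitz in the parameters, uniformly in $n$. This gives $O(1)$-stability. It also shows that the parameters in Lemma \ref{lem:upper} may be taken rational, at an arbitrarily small cost.

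Enumerate all rational parameter lists. We claim that for some $N'$, whenever $n\ge N'$, one of the first $N'$ lists gives an $N'$-stable and $\eps$-accurate algorithm with probability at least $1-\eps$. Otherwise, choose a failing $(n,p,M,\Sigma)$ for each $N'$ and pass to a subsequence that reduces to a block model. By Lemmas \ref{lem:lower} and \ref{lem:upper}, one fixed list succeeds along it with high probability. This is a contradiction.
\end{proof}

\section{Proof of Theorem \ref{thm:blind}}\label{app:blind}

\begin{lemma}[Alignment]\label{lem:align}
Given $\eps,C',k$, there are $\eta_0>0$, $N_0\in\mathbb N$ and a polynomial-time procedure with the following property. Let
\[
\cG=\begin{bmatrix}A&B^T\\B&D\end{bmatrix},\qquad\tilde\cG=\begin{bmatrix}\tilde A&\tilde B^T\\\tilde B&\tilde D\end{bmatrix}
\]
be symmetric of norm at most $C'$, with $A$ and $\tilde A$ of the same size, at most $k$. Suppose that $A$, the ordered eigenvalues of $D$, and $B^TD^lB$ for $0\le l\le N_0$ are each within $\eta_0$ of their counterparts for $\tilde\cG$. Then the procedure finds an orthogonal $O=\diag(I,O_1)$ with $\|O^T\tilde\cG O-\cG\|=O(\eps)$.
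\end{lemma}

\begin{proof}
Diagonalize $D$ and $\tilde D$ with ordered eigenvalues $d_i$ and $\tilde d_i$. Let $b_i^T$ be the rows of $B$ in this basis. Put $\mu=\sum_ib_ib_i^T\delta_{d_i}$, and define $\tilde\mu$ likewise. Let $\tau=\eps^4$. By averaging, we can cut $[-C'-1,C'+1]$ into $O(1/\eps)$ intervals of length at most $\eps$ so that $\tr\mu$ gives mass $O(\tau/\eps)$ to the $2\tau$-neighborhood of each cut. Group the indices $i$ according to the interval that contains $d_i$.

Choose $N_0$ large and then $\eta_0<\tau$ small. By uniform polynomial approximation, the integrals under $\mu$ and $\tilde\mu$ of any $\tau^{-1}$-Lipschitz function with values in $[0,1]$ differ by at most $\tau$. On both spectra, the indicator of a group $\mathcal I$ lies between two such functions that differ only within $2\tau$ of its cuts. Hence
\[
\|B_{\mathcal I}^TB_{\mathcal I}-\tilde B_{\mathcal I}^T\tilde B_{\mathcal I}\|_*=O(\tau/\eps).
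\]
By the Powers--St{\o}rmer inequality, the left side bounds $\min_Q\|Q^T\tilde B_{\mathcal I}-B_{\mathcal I}\|_F^2$ over orthogonal $Q$. A minimizing $Q$ is computed by an SVD. Apply these rotations in all groups. The off-diagonal blocks now differ by $O(\sqrt\tau/\eps)=O(\eps)$. The diagonal blocks differ by $O(\eps)$, because the eigenvalues vary by $O(\eps)$ within a group.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:blind}}]
Take $\xi=1$, and let $\eta$ be small in terms of $\eps$ and of the constants in Lemma \ref{lem:align}. Let $\bar\cG$ be $\cG$ with its eigenvalues rounded to multiples of $\eta$. By \eqref{eq:gram}, changing the Gram matrix by $\eps$ in norm changes the objective by at most $r\eps$. It therefore suffices to produce polynomially many pairs $(H,\theta)$, one of which is an $O(\eps)$-minimizer for $\bar\cG$. We return the best pair and rescale $\eps$.

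\smallskip
\noindent\emph{Step 1: $S=[s_1,\dots,s_n]$ is observed.} This step covers case (a). It uses only $\bar\cG$, $S$, the labels and the covariates.

After an orthogonal change of coordinates in $\R^p$, which preserves $\cG$, the pair $(M,\Sigma^{1/2})$ is within $\eta$ of a pair $(\tilde M,\tilde\Sigma^{1/2})$ from an explicit list of size $n^{O(1)}$. To see this, round the eigenvalues and list their multiplicities. Then rotate each eigenspace so that $M$ has at most $k$ nonzero rows in it, and round those rows. We carry out what follows for every pair in the list and analyze the correct one.

Condition on $S$, the labels and the covariates. Draw $\tilde X=\tilde MS+\tilde\Sigma^{1/2}\tilde Z$ with fresh noise, and let $\tilde\cG$ be its Gram matrix. Split $\R^n$ into the row space of $S$ and its complement. The quantities in Lemma \ref{lem:align} are $O(n^{-1/2})$-Lipschitz functions of the noise, on the set where the noise has norm $O(\sqrt n)$. By Gaussian concentration and a union bound, they agree up to $o(1)$ for two independent samples from the true model. Now $\bar\cG$ and $\tilde\cG$ are within $O(\eta)$ of the Gram matrices of two such samples. So they satisfy the hypothesis of the lemma with high probability.

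Let $Q$ be Haar distributed on the group of orthogonal matrices with $SQ=S$. Apply the lemma to $Q^T\bar\cG Q$ and $\tilde\cG$, and set $\hat X=\tilde XOQ^T$. The Gram matrix of $\hat X$ is within $O(\eps)$ of $\bar\cG$. The law of $\bar\cG$ is invariant under conjugation by this group, so $Q$ is independent of $(Q^T\bar\cG Q,\tilde X)$. Hence $OQ^T$ is Haar and independent of $\tilde X$. Thus $\hat X$ has exactly the law of the known model $(\tilde M,\tilde\Sigma)$.

Run Algorithm \ref{alg:amp} on $\hat X$ with each of the first $n$ rational parameter lists, skipping those with more than $n$ iterations. By the proof of Theorem \ref{thm:amp}, one run succeeds with probability at least $1-\eps$ for large $n$.

\smallskip
\noindent\emph{Step 2: case (b).} Let $S_0$ hold the observed rows $(1,x_i')$ of $S$, and let $U\in\R^{k'\times n}$ hold the hidden rows. We try every $k'\le C$. We construct a substitute for $U$ that has the right joint law with the inputs of Step 1.

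With high probability $\bar\cG$ has $O(1)$ eigenspaces. Let $\mathcal E_a$ be their nonzero intersections with $\ker S_0$, of dimensions $d_a$. The complement of $\bigoplus_a\mathcal E_a$ has dimension $O(1)$. Given $S_0$, the law of $(X,U)$ is invariant under right multiplication by orthogonal matrices that fix $S_0$. Therefore, given $(\bar\cG,S_0)$, we can represent
\begin{equation}\label{eq:U}
U=\sqrt n\Big(U_0+\sum_aC_aQ_a\Big).
\end{equation}
Here the rows of $U_0$ lie in that complement. The $Q_a$ are independent Haar frames with $\min(k',d_a)$ orthonormal rows in $\mathcal E_a$, independent of $U_0$ and the $C_a$. With high probability, $U_0$, the $C_a$ and $\Theta$ are described by $O(1)$ bounded numbers. We try all values of these numbers on a grid of mesh $n^{-5}$ and analyze the nearest guess.

Consider an auxiliary model that uses the guessed values. In \eqref{eq:U} it replaces $Q_a$ by $G_a/\sqrt{d_a}$, where $G_a$ is standard Gaussian with rows in $\mathcal E_a$. It draws the labels from the resulting matrix $U'$. Let $\mathcal A$ be the event that $\|G_aG_a^T/d_a-I\|\le n^{-5}$ for all $a$. The Bartlett decomposition gives $\P(\mathcal A)\ge n^{-O(1)}$. Conditioned on $\mathcal A$, this model can be coupled to the true one, by polar decomposition, so that $\|U'-U\|_F=O(n^{-4})$ and all labels agree with high probability.

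In the auxiliary model, the posterior density of $(G_a)$ given the labels has a negative logarithm with Hessian between $I$ and $O(n)I$. Such a density can be sampled in polynomial time to any inverse polynomial accuracy in total variation \cite{Dal}. Writing $y$ for the vector of labels, Bayes' rule gives
\[
\P\big(\P(\mathcal A\mid y)\le\P(\mathcal A)/n\ \big|\ \mathcal A\big)\le1/n .
\]
So polynomially many rounds of rejection sampling yield, with high probability, a sample $U''$ from the posterior of $U'$ given $y$ and $\mathcal A$. Up to $o(1)$ in total variation, $(U'',y)$ has the law of the auxiliary model conditioned on $\mathcal A$.

It remains to remove the error $O(n^{-4})$. For a matrix $Y$ put $Y^\sharp=(1-n^{-6})^{1/2}Y+n^{-3}G'$, with a fresh standard Gaussian $G'$. By the coupling, $(\bar\cG,S_0,(U'')^\sharp,y)$ and $(\bar\cG,S_0,U^\sharp,y)$ are within $o(1)$ in total variation. Drawing the labels from $U^\sharp$ instead of $U$ costs another $O(n^{-2})$. After this change the data satisfy \ref{A1} exactly, with signal $(S_0,U^\sharp)$ and with $M,\Sigma$ altered by $O(n^{-6})$. Step 1, applied with $S=(S_0,(U'')^\sharp)$, therefore succeeds. The algorithm tries both cases of \ref{A2}.
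\end{proof}

\section{Proof of Theorem \ref{thm:hard}}

Let $K$ be a sufficiently large constant, and set
\[
\gamma=\frac{\Phi(-K)}{0.99\log K},\qquad K_j=K+\frac{j}{100K}\quad(j=1,2,3),\qquad\Delta=K^{-0.95}.
\]
We use the following result \cite[Thm.~3.1]{MZZ}. For all large $K$, if $d/n\to\gamma$ and $g_1,\dots,g_n$ are i.i.d.\ $N(0,I_d)$, then
\begin{equation}\label{eq:MZZ}
\liminf_{n\to\infty}\P\big(\text{some unit vector }v\text{ has }v^Tg_i\ge-K\text{ for all }i\big)>0 .
\end{equation}
Call a unit vector $v\in\R^p$ \emph{good} for $G=[g_1,\dots,g_n]$ if $v^Tg_i<-K_2$ for at most $p$ indices. Put $\dist(v,v')=\min_\pm\|v\pm v'\|$.

\begin{lemma}[Overlap gap]\label{lem:ogp}
Let $G,G'\in\R^{p\times n}$ be standard Gaussian with entrywise correlation $\rho\in[0,1]$, and let $n$ be large. With probability at least $1-3e^{-p}$, no $v$ good for $G$ and $v'$ good for $G'$ have $\dist(v,v')\in[\Delta,2\Delta]$. If $\rho\le1/2$, the same holds for the interval $[0,2\Delta]$.
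\end{lemma}

\begin{proof}
Let $\tau=K^{-1.05}$, and let $\mathcal N$ be a maximal $\tau$-separated subset of the sphere, so that $|\mathcal N|\le(3/\tau)^p$. Call $u\in\mathcal N$ \emph{fair} for $G$ if $u^Tg_i<-K_3$ for fewer than $2p$ indices.

We first show that, with probability at least $1-e^{-p}$, every net point within $\tau$ of a good vector is fair. Fix $u$ and condition on $u^TG$. Suppose $u$ is not fair, and let $\mathcal I$ consist of the first $2p$ offending indices. The projections of $(g_i)_{i\in\mathcal I}$ onto $u^\perp$ form a standard Gaussian matrix. Its norm is at most $3\sqrt{p\log K}$, except with probability $K^{-2p}$. This survives a union bound over $\mathcal N$.

Suppose a good $v$ lies within $\tau$ of $u$. Write $v=cu+d$ with $d\perp u$, $\|d\|\le\tau$ and $c\ge1-\tau^2/2$. At least $p$ indices in $\mathcal I$ then have $d^Tg_i\ge cK_3-K_2\ge1/(200K)$. Hence $(200K)^{-2}\le9\tau^2\log K$, which is false for large $K$.

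Apply this to both matrices. A forbidden pair would give $u$ fair for $G$ and $u'$ fair for $G'$ with
\[
\dist(u,u')\le3\Delta,\qquad\rho\,u^Tu'\le1-\Delta^2/8 .
\]
There are at most $2(3/\tau)^p(1+6\Delta/\tau)^p\le K^{1.2p}$ such pairs of net points. For each of them, considering the sum of the two variables gives
\[
\P(u^Tg_i<-K_3,\ u'^Tg_i'<-K_3)\le\Phi\big(-K_3\sqrt{1+\Delta^2/16}\big)\le\Phi(-K_3)\,e^{-K^{0.1}/32}.
\]
Also $\Phi(-K_3)/\Phi(-K)\to e^{-0.03}$ as $K\to\infty$. So the number of indices at which at least one of the two events occurs is binomial with mean $\mu\in[1.9p\log K,\,2p\log K]$. If both points are fair, this number is at most $4p$. That has probability at most $e^{-\mu}(e\mu/4p)^{4p}\le K^{-1.8p}$. A union bound finishes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:hard}}]
Write $x_i=(2y_i-1)\Sigma^{1/2}(\lambda e_1+g_i)$, with $G$ standard Gaussian and independent of the labels. Let $f=\ffilt-\frac\xi n\|X\|_F^2$ and $\xi=\gamma/4$. For $W\ne0$, choose the unit vector $w=\pm W/\|W\|$ so that $W\beta=\alpha w$ with $\alpha\ge0$. Put $v=\Sigma^{1/2}w/\|\Sigma^{1/2}w\|$ and $z=\lambda v_1$. Then
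\[
(2y_i-1)\,w^Tx_i=\frac{z+v^Tg_i}{\sqrt{1+2z^2}} .
\]
With high probability, the empirical second moment matrix of $(1,g_i)$ is within $4\sqrt\gamma$ of the identity. In that case, for all $w$,
\begin{equation}\label{eq:var}
\Big|\frac1n\|w^TX\|^2-\varrho(z)\Big|\le4\sqrt\gamma,\qquad\varrho(z)=\frac{1+z^2}{1+2z^2}\in\Big(\frac12,1\Big].
\end{equation}
The function $\varrho$ decreases in $|z|$. The difference $\varrho_0=\varrho(K_1)-\varrho(K_2)$ is of order $K^{-4}$, so $4\sqrt\gamma\le\varrho_0/8$ for large $K$.

\smallskip
\noindent\emph{Step 1: an upper bound on the minimum.} The quantity
\[
\min_{v'\perp e_1,\ \|v'\|=1}\Big(\sum_i(K+v'^Tg_i)_-^2\Big)^{1/2}
\]
is $1$-Lipschitz in $G$. By \eqref{eq:MZZ} it vanishes with probability bounded away from zero. By Gaussian concentration it is therefore $o(\sqrt n)$ with high probability. Take a minimizing $v'$, and set $v_1=K_1/\lambda$ and $v=v_1e_1+(1-v_1^2)^{1/2}v'$. Then $z=K_1$ and
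\[
z+v^Tg_i\ge(K_1-K)-(K+v'^Tg_i)_--v_1|g_{i1}| .
\]
Choose $\alpha=\alpha_0\sqrt{1+2K_1^2}$ and $WH=ww^TX$. The logistic loss is $1$-Lipschitz, so the average loss plus the penalty is at most
\[
e^{-\alpha_0(K_1-K)}+\alpha_0K_1/\lambda+\nu\alpha^2+o(1).
\]
Fix $\alpha_0$ large, then $\lambda$ large and $\nu_0$ small, so that this is below $\xi\varrho_0/8$. By \eqref{eq:var}, with high probability $\min f\le-\xi(\varrho(K_1)-\varrho_0/4)$.

\smallskip
\noindent\emph{Step 2: near-minimizers are good.} Let $\eps_0=\xi\varrho_0/4$. On the events above, an $\eps_0$-minimizer has
\[
f\le-\xi\big(\varrho(K_2)+\varrho_0/2\big)<0 .
\]
The loss and the penalty are nonnegative, so $B=WH$ satisfies
\[
n\big(\varrho(K_2)+\varrho_0/2\big)\le\|X\|_F^2-\|X-B\|_F^2\le\min\big\{\|w^TX\|^2,\ 2\|X\|\|B\|_F\big\}.
\]
By \eqref{eq:var}, this gives $|z|<K_2$ and $\|B\|_F\ge\sqrt n/8$. If $v$ were not good, more than $p$ samples would have nonpositive margin. Then $f\ge\gamma\log2-2\xi>0$, which is impossible. So $v$ is good.

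The column space of a rank-one matrix of norm at least $\sqrt n/8$ is a Lipschitz function of that matrix. Hence any two such near-minimizers, for possibly different data, satisfy
\begin{equation}\label{eq:lip}
\dist(v,\tilde v)\le C_\lambda\|B-\tilde B\|_F/\sqrt n .
\end{equation}

\smallskip
\noindent\emph{Step 3: stable algorithms fail.} We may assume $L_n\ge1$. Fix the labels and the seed. Let $\cS'$ be the set of $G$ for which $X$ lies in the set of Definition \ref{def:stable} and the two high-probability events above hold. Let $\pi$ be its Gaussian measure.

For a small constant $c$, put $\rho=1-c/L_n^2$ and $N=\lceil L_n^2/c\rceil$, so that $\rho^N\le1/2$. Consider the stationary chain $G_{l+1}=\rho G_l+\sqrt{1-\rho^2}\,\tilde G_l$, $0\le l<N$, with fresh standard Gaussian $\tilde G_l$. Its transition operator $P$ is positive semidefinite, and $\langle\mathbf 1_{\cS'},P\mathbf 1_{\cS'}\rangle\ge\pi^2$. Jensen's inequality for the spectral measure of $P$ compressed to $\cS'$ gives
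\[
\P(G_0,\dots,G_N\in\cS')\ge\pi\Big(\frac{\langle\mathbf 1_{\cS'},P\mathbf 1_{\cS'}\rangle}{\pi}\Big)^N\ge\pi^{N+1}.
\]

Outside an event of probability at most $4Ne^{-p}$, the conclusion of Lemma \ref{lem:ogp} holds for every pair $(G_0,G_l)$, and $\|G_{l+1}-G_l\|\le5\sqrt{cn}/L_n$ for every $l$. Suppose in addition that all $G_l$ lie in $\cS'$, and let $v^l$ be the corresponding good outputs. For $c$ small, stability and \eqref{eq:lip} give $\dist(v^l,v^{l+1})\le\Delta$. The sequence $\dist(v^0,v^l)$ starts at $0$ and ends above $2\Delta$. It must enter $[\Delta,2\Delta]$, which is forbidden.

Hence $\pi^{N+1}\le4Ne^{-p}$, and so $\pi\le4e^{-p/(N+1)}$. Averaging over the labels and the seed gives $\pi_n\le4e^{-p/(N+1)}+o(1)$. This tends to zero when $L_n=o(\sqrt n)$.
\end{proof}

\section{An auxiliary comparison lemma}

\begin{lemma}\label{lem:compare}
Fix an $r\times r$ matrix $T\succeq0$. For each $n$ let $d=O(n)$, and let $f$ be a bounded function on a nonempty set of pairs $(V,H)\in\R^{d\times r}\times\R^{r\times n}$ with $V^TV=T$ and $HH^T=nI$. For independent standard Gaussian matrices $Z,G,G'$, put
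\[
\mathsf X(V,H)=\frac1n\langle V,ZH^T\rangle,\qquad\mathsf Y(V,H)=\frac1{\sqrt n}\langle G,V\rangle+\frac1n\langle T^{1/2}G',H\rangle .
\]
Then $\E\sup(\mathsf X+f)\le\E\sup(\mathsf Y+f)+o(1)$.
\end{lemma}

\begin{proof}
We may assume $T\neq0$. Partition the set into $e^{O(n)}$ cells of small diameter in the coordinates $(V,H/\sqrt n)$, and keep a near-maximizer of $f$ in each cell. This changes both sides by an arbitrarily small amount. So we may assume that the set has $e^{O(n)}$ points.

\smallskip
\noindent\emph{Step 1: interpolation.} For two points put $R=V^TV'$, $Q=HH'^T/n$ and $a=\|R-R^T\|_F^2$. Then $a=2(k_+-k_-)$, where
\[
k_+=\|R\|_F^2+(\tr R)^2,\qquad k_-=\tr(R^2)+(\tr R)^2 .
\]
Both kernels are positive semidefinite. Indeed $\|R\|_F^2=\langle VV^T,V'V'^T\rangle$, and $k_-=2\langle(V\otimes V)\Pi,(V'\otimes V')\Pi\rangle$, where $\Pi$ projects onto symmetric tensors. Both are constant on the diagonal. Enumerate the products $k_+^ik_-^{i'}$, normalized to have diagonal $1$, as $k_1,k_2,\dots$. Let $\zeta_j$ be independent centered Gaussian processes with covariances $k_j$.

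Fix $b\ge1$, let $c_j=2^{-j}n^{2/5}$, and let the $x_j$ be i.i.d.\ uniform on $[1,2]$. Define
\[
\mathcal Z_t=\sum_{(V,H)}\exp\Big(bn\big[\sqrt t\,\mathsf X+\sqrt{1-t}\,\mathsf Y+f\big]+\sum_jc_jx_j\zeta_j\Big),\qquad\varphi(t)=\frac1{bn}\E\log\mathcal Z_t .
\]
Write $\langle\cdot\rangle_t$ for the Gibbs average over independent replicas. The values $\varphi(1)$ and $\varphi(0)$ are within $O(1/b)+o(1)$ of the two sides of the claim. The covariance of $\mathsf X$ minus that of $\mathsf Y$ is $n^{-1}(\langle T-R,I-Q\rangle-\tr T)$. Gaussian integration by parts therefore gives
\[
\varphi'(t)=-\frac b2\,\E\big\langle\,\langle T-R,I-Q\rangle\,\big\rangle_t\le O(b)\,\E\langle\sqrt a\rangle_t .
\]
The inequality holds because the symmetric parts of $T-R$ and $I-Q$ are positive semidefinite. It remains to show that $\E\langle\sqrt a\rangle_t\to0$ for each $t$. We can then integrate in $t$ and let $b\to\infty$.

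\smallskip
\noindent\emph{Step 2: the Ghirlanda--Guerra identities.} From now on $\E$ is conditional on $x$. The function $\psi(x_j)=\log\mathcal Z_t$ is convex. For $x_j\in[0,3]$, Gaussian concentration gives $\E|\psi-\E\psi|=O(\sqrt n)$, and integration by parts gives $|\E\psi'|=O(c_j^2)$. Hence $\int_1^2\E\psi''\,dx_j=O(c_j^2)$. Comparing derivatives with difference quotients of step $n^{1/4}/c_j$ gives $\int_1^2\E|\psi'-\E\psi'|\,dx_j=O(c_jn^{1/4})$.

Now $\psi'=c_j\langle\zeta_j\rangle_t$, and $\psi''/c_j^2$ is the Gibbs variance of $\zeta_j$. So for each fixed $j$,
\[
\int_1^2\E\big\langle|\zeta_j-\E\langle\zeta_j\rangle_t|\big\rangle_t\,dx_j=O(n^{1/4})=o(c_j).
\]
Suppose the claim in Step 1 fails. By Markov's inequality, along a subsequence we can choose $x=x^{(n)}$ so that this integrand is $o(c_j)$ for every $j$, while $\E\langle\sqrt a\rangle_t$ stays bounded away from zero. Pass to a limit in law of the exchangeable array $(R_{ll'})$ of replica overlaps. Integrate $\zeta_j(V^1)$ by parts against a bounded continuous function $\mathsf F$ of the overlaps of $N$ replicas. In the limit, for $k=k_j$,
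\[
\E[\mathsf F\,k_{1,N+1}]=\frac1N\E[\mathsf F]\,\E[k_{12}]+\frac1N\sum_{l=2}^N\E[\mathsf F\,k_{1l}].
\]
By linearity this holds when $k$ is a polynomial in $a$. It then extends to bounded measurable functions of $a$, and to bounded measurable $\mathsf F$.

\smallskip
\noindent\emph{Step 3: overlaps are symmetric.} Fix $\eta>0$, and join two replicas by an edge if $a_{ll'}>\eta^2$. We claim that cliques in this graph have bounded size. By Ramsey's theorem, a large clique contains $N$ replicas, with $N$ as large as we like, for which one fixed entry of $R_{ll'}-R_{ll'}^T$ exceeds $\eta/r$ whenever $l<l'$. Let $u_l,v_l$ be the two corresponding columns of $V^l$. Hilbert's inequality gives
\[
\frac\eta rN(\log N-1)\le\sum_{l<l'}\frac{u_l^Tv_{l'}-u_{l'}^Tv_l}{l'-l}=\sum_{l\ne l'}\frac{u_l^Tv_{l'}}{l'-l}\le\pi N\|T\| .
\]
This bounds $N$. The bound passes to the limiting array, since being an edge is an open condition.

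Among $N+1$ replicas, those joined to all the others form a clique. By exchangeability, the first replica is joined to all the others with probability $O(1/N)$. On the other hand, let $\alpha=\P(a_{12}>\eta^2)$. By Step 2 and induction, that probability equals
\[
\prod_{l=1}^N\frac{\alpha+l-1}{l}=\frac\alpha N\prod_{l=1}^{N-1}\Big(1+\frac\alpha l\Big).
\]
This is $O(1/N)$ only if $\alpha=0$. Hence $a_{12}=0$ almost surely, which contradicts the choice of the subsequence.
\end{proof}

\end{document}
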